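# Walking on Graphlets: The Mixing Rate on Every Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to sample the connected $k$-node subgraphs (graphlets) of a graph in very little memory is a random walk that exchanges one node at a time. The speed of this walk has so far been understood only in the worst case. We determine it on every graph. The walk, which can have order $n^k$ states, turns out to be equivalent to an explicit walk on the $n$ nodes of the input. Up to factors that depend only on $k$, the two have the same conductance, the same log-Sobolev constant, and the same spectrum, eigenvalue by eigenvalue. As a consequence, the relaxation time of the graphlet walk can be approximated within such a factor in nearly linear time. The equivalence also reveals a phase transition in random power-law graphs of maximum degree $\Delta$. The relaxation time is $\Theta(\Delta)$ for every fixed $k\ge3$ if the power-law exponent is between 2 and 3, and $\Delta^{k-1}$ up to polylogarithmic factors if it is above 3.

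## 1. INTRODUCTION

The frequencies of small connected induced subgraphs, or *graphlets*, are a widely used summary of a network. They are usually estimated by sampling. A popular sampler holds a single graphlet in memory and repeatedly replaces one of its nodes [2, 20]. Its output can be trusted only once this walk has mixed.

Bressan, Chierichetti, Kumar, Leucci and Panconesi [6] began the rigorous study of how long that takes. They showed that the walk can need $\Omega(n^{k-1})$ steps even when the input graph mixes rapidly. In their experiments it was competitive with color coding on some networks and much slower on others. They left open which structural properties of the input decide the mixing rate.

Later work sharpened the worst case [1, 4, 17]. The best result, due to Bressan [4], says that the graphlet walk is slower than the walk on the input by a factor of at most about $(\Delta/\delta)^{k-1}$, where $\Delta$ and $\delta$ are the extreme degrees. Some graphs attain this bound, but it can be far from the truth on a given graph. For instance, join the centers of two stars of degree $d$ by a path of $\ell\le k$ edges. The bound gives order $d^k$ for every $\ell$, whereas the relaxation time is of order $d^\ell$.

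**Our contributions.** We answer the question of [6] for all connected graphs. We define a weighted graph on the nodes of the input, called the *skeleton*. In it, a node of degree $d$ has mass $d^k$. Each route of length $\ell\le k$ that leads from this node, through lower-degree nodes, to a higher-degree node contributes an edge of weight $d^{k-\ell}$.

Our first contribution is that the skeleton determines the spectrum, conductance and log-Sobolev constant of the graphlet walk, up to factors depending only on $k$ (Theorem 3). It therefore determines the total-variation mixing time up to a factor $O(\log n)$, and the continuous-time $\ell_2$ mixing time up to $O(\log\log n)$. It also determines the asymptotic variance of every statistic averaged along the walk (Corollary 5).

Our second contribution is an algorithm that approximates the relaxation time in time nearly linear in the size of the input, without building the state space (Theorem 10). This gives a burn-in time for the graph at hand that is sufficient and, for fixed $k$, within $O(\log n)$ of the mixing time.

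Our third contribution concerns random power-law graphs, a common model for the networks on which the walk is used (Theorem 11). When the exponent exceeds 3, the worst-case bound is essentially attained on typical graphs. When it is between 2 and 3, the range usually reported for social networks, the relaxation time is $\Theta(\Delta)$, with no $k$ in the exponent.

## 2. PRELIMINARIES

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and $m$ edges, and let $2\le k<n$. The degree of $v$ is $d_v$. We write $a\lesssim b$ if $a\le Cb$ for some $C$ depending only on $k$, and $a\asymp b$ if also $b\lesssim a$. We sort the nodes by degree, breaking ties arbitrarily, and call later nodes *higher*.

**Graphlets.** A $j$-graphlet is a set of $j$ nodes that induces a connected subgraph. The *hub* $h(X)$ of a graphlet $X$ is its highest node, and $D(X)=d_{h(X)}$. Let $\delta_k$ be the minimum of $D(X)$ over all $k$-graphlets.

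The graph $\mathcal G$ has the $k$-graphlets as its nodes. In [6], $X$ and $Y$ are adjacent if $|X\cap Y|=k-1$. In [4], $X\cap Y$ must also be connected. All our results hold under both conventions.

**Walks.** The *simple walk* is the lazy random walk on $\mathcal G$. The *padded walk* crosses each incident edge of $\mathcal G$ with probability $1/(2k^2\Delta)$ and otherwise stays put. It converges to the uniform distribution and is, up to the padding constant, the sampler of [6].

Let $\tau$ and $\tau'$ be the relaxation times (inverse spectral gaps) of these two walks, and let $\tau(G)$ be that of the lazy walk on $G$. The total-variation mixing time $t$ of the simple walk satisfies $\tau-1\lesssim t\lesssim\tau\log n$, and likewise for the padded walk [15].

**Energies.** Let $p\in\{1,2\}$. Consider a connected graph with edge weights $c$ and node masses $\mu$, and set

$$F_p(f)=\sum_{\{x,y\}}c(x,y)|f(x)-f(y)|^p,\qquad \|f\|_\mu^p=\sum_x\mu(x)|f(x)|^p,$$

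$$R_p(F,\mu)=\max_{f\text{ nonconstant}}\ \min_{a\in\mathbb R}\ \frac{\|f-a\|_\mu^p}{F_p(f)}.$$

It is standard that $1/R_1$ is the conductance, that is, the least ratio of cut weight to mass over sets with at most half of the mass. Likewise, $R_2$ is the relaxation time of a lazy chain with transition probabilities $c(x,y)/\mu(x)$. If a set $W$ contains $x$ but not $y$, its indicator function gives

$$R_p(F,\mu)\ge\frac{\min\{\mu(x),\mu(y)\}}{2\,\mathrm{cut}(W)}.\tag{1}$$

We write $\mathcal E_p$ for the energy of $\mathcal G$ with unit weights. The following exchange property lets us treat both adjacency conventions together.

**LEMMA 1.** *If two $k$-graphlets $X,Y$ share a node $v$, they are joined in $\mathcal G$ by a path of fewer than $k$ edges whose graphlets contain $v$ and lie in $X\cup Y$.*

PROOF. Suppose $X\ne Y$, and let $B$ be the component of $v$ in the subgraph induced by $X\cap Y$. Some $y\in Y\setminus X$ is adjacent to $B$. Extend a spanning tree of $B$ to one of $X$, and take a leaf $x\notin B$. Then $X-x$ and $X-x+y$ are connected. Replacing $X$ by $X-x+y$ enlarges $B$, so we reach $Y$ in fewer than $k$ steps. □

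For a $(k+1)$-graphlet $Z$, let $\mathrm{osc}(Z)$ be the maximum of $|f(X)-f(Y)|$ over $k$-graphlets $X,Y\subset Z$. Each edge $\{X,Y\}$ of $\mathcal G$ lies in exactly one such $Z$, namely $X\cup Y$. Hence Lemma 1 gives

$$\mathcal E_p(f)\asymp\sum_Z\mathrm{osc}(Z)^p.\tag{2}$$

Every $Z$ contains at least two $k$-graphlets, so $X$ has between $1$ and $k$ neighbors inside each $Z\supset X$. The number of such $Z$ is between $\max\{1,D(X)-k+1\}$ and $kD(X)$. Thus $\deg_{\mathcal G}(X)\asymp D(X)$, and

$$\tau\asymp R_2(\mathcal E,D),\qquad \tau'\asymp R_2(\mathcal E,\Delta),$$

where $\Delta$ is read as a constant mass.

## 3. GRAPHLET WALKS VIA THE SKELETON

In this section we define the skeleton and state the equivalence with its first consequences. The proofs of the two theorems follow in Sections 3.2 and 3.3.

### 3.1 The skeleton

**DEFINITION 2.** *A climb from $v$ to $u$ is a walk $v=x_0,x_1,\dots,x_\ell=u$ in $G$, with $1\le\ell\le k$, in which $u$ is higher than $v$ and none of $x_1,\dots,x_{\ell-1}$ is. Its weight is $d_v^{k-\ell}$. The skeleton is the graph on $V$ in which $c(u,v)=c(v,u)$ is the total weight of the climbs between $u$ and $v$. We denote its energy by $Q_p$, and give it two sets of masses,*

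$$\mu(v)=d_v^k,\qquad \mu'(v)=\frac{\Delta\,d_v^k}{\max\{d_v,\delta_k\}}.$$

Every edge of $G$ is a climb, and at most $d_v^{\ell-1}$ climbs of length $\ell$ lead from $v$ to a given node. Therefore

$$\mathbf 1[\{u,v\}\in E]\cdot\min\{d_u,d_v\}^{k-1}\le c(u,v)\le k\min\{d_u,d_v\}^{k-1}.\tag{3}$$

We will also use that a walk of length at most $k$ whose last node is higher than all the others *splits into climbs*. To split it, cut it at each node that is higher than all earlier ones.

The *skeleton walk* moves from $v$ to $u$ with probability $c(u,v)/(2k\,d_v^k)$. One step can be carried out locally:

(i) Choose $\ell\in\{1,\dots,k\}$ uniformly.

(ii) Take $\ell$ steps in $G$. At each, draw a uniform index in $\{1,\dots,d_v\}$ and go to the neighbor with that index. If there is none, stay at $v$.

(iii) If the route or its reversal is a climb, move to its endpoint $u$ with probability $\frac12\min\{1,d_u/d_v\}^{k-\ell}$. In all other cases stay at $v$.

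This description shows that the skeleton walk is lazy, so $\sum_u c(u,v)\le k\,d_v^k$. Our main result is the following.

**THEOREM 3.** *For every connected graph $G$ and every $2\le k<n$:*

*(a) Let $\lambda_1\le\lambda_2\le\cdots$ and $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $I-P$ for the transition matrices $P$ of the simple walk and of the skeleton walk. Extend both lists with ones. Then $\lambda_i\asymp\nu_i$ for all $i$. In particular, $\tau\asymp R_2(Q,\mu)$.*

*(b) The padded walk has $\tau'\asymp R_2(Q,\mu')$.*

*(c) The conductance of $\mathcal G$ is $\asymp1/R_1(Q,\mu)$.*

*(d) The log-Sobolev constants of the simple walk and the skeleton walk agree up to factors depending only on $k$. For fixed $k$, their continuous-time $\ell_2$ mixing times agree up to a factor $O(\log\log n)$.*

By (a), the simple walk has at most $n$ slow modes, however many graphlets there are. A loss of $\log\log n$ in (d) is to be expected, since changing edge weights by constant factors can already have that effect [13].

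Theorem 3 rests on a description of the energy of every function on graphlets. It says that $\mathcal G$ behaves like the skeleton with each graphlet attached to its hub as a leaf.

**THEOREM 4.** *For $p\in\{1,2\}$ and every real function $f$ on the $k$-graphlets,*

$$\mathcal E_p(f)\asymp\min_{\phi:V\to\mathbb R}\Big\{Q_p(\phi)+\sum_XD(X)\,|f(X)-\phi(h(X))|^p\Big\}.$$

This also tells us how accurate the estimates produced by the walk are. Let $\pi$ be the stationary distribution of the simple walk. For $g$ of mean zero under $\pi$, let $\sigma^2(g)=\lim_{T\to\infty}\frac1T\mathrm{Var}\sum_{t\le T}g(X_t)$ along the stationary walk. To estimate the frequency $q_H$ of a pattern $H$, the relevant function is $g(X)=(\mathbf 1[X\cong H]-q_H)/\deg_{\mathcal G}(X)$.

**COROLLARY 5.** *Let $L$ be the Laplacian of the skeleton, $M=\sum_X\deg_{\mathcal G}(X)$, and $\bar g(v)=\sum_{X:h(X)=v}\pi(X)g(X)$. Then*

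$$\sigma^2(g)\asymp\mathbb E_\pi[g^2]+M\,\bar g^{\top}L^{+}\bar g.$$

PROOF. For a lazy reversible chain, $\sigma^2(g)$ is within a factor 2 of

$$\langle g,(I-P)^{-1}g\rangle_\pi=2M\max_f\frac{\langle g,f\rangle_\pi^2}{\mathcal E_2(f)}.$$

Write $f=\phi\circ h+r$. By Theorem 4, this quantity is comparable to

$$M\max_{\phi,r}\frac{(\bar g^\top\phi+\langle g,r\rangle_\pi)^2}{Q_2(\phi)+M\,\mathbb E_\pi[r^2]}=M\,\bar g^\top L^+\bar g+\mathbb E_\pi[g^2].\qquad\square$$

The term $\mathbb E_\pi[g^2]$ is the variance of independent sampling. The other term shows that a bottleneck of the skeleton does harm only to the extent that the statistic differs between its two sides.

**COROLLARY 6.** $\tau\lesssim\tau'\lesssim(\Delta/\delta)^{k-1}\tau(G)$.

PROOF. We have $\mu(v)\le\mu'(v)\le\Delta^{k-1}d_v$. By (3), every edge of $G$ has skeleton weight at least $\delta^{k-1}$. Apply Theorem 3. □

This recovers the upper bound of [4]. It also extends that bound to the adjacency of [6], which the proof in [4] does not cover.

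As an example, take the two stars of the introduction. Both centers have mass $d^k$, and the skeleton edge between them has weight of order $d^{k-\ell}$. This is also the order of the cut that separates one star from the rest, and Theorem 3 gives $\tau\asymp d^\ell$.

### 3.2 Proof of Theorem 4

The proof attaches to each node $v$ a family of graphlets, and shows that $f$ cannot vary much on that family without spending energy near $v$. The two obvious families do not work. The graphlets with hub $v$ may be too few, and the graphlets containing $v$ may have bottlenecks of their own. We use an intermediate family.

Fix an order on each adjacency list. Say that $x$ *$v$-points* to the first $\max\{d_v,k\}$ nodes of its list, or to all of them if there are fewer. Let $\mathcal A_j(v)$ consist of the $j$-sets that can be built from $\{v\}$ by repeatedly adding a node to which a current member $v$-points.

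A node of degree at most $d_v$ $v$-points to all its neighbors. These families therefore contain every graphlet with hub $v$, and the node set of every climb from $v$.

**LEMMA 7.** *Let $1\le i\le j\le k+1$.*

*(a) Each set in $\mathcal A_i(v)$ is contained in $\asymp d_v^{j-i}$ sets of $\mathcal A_j(v)$. In particular, $|\mathcal A_j(v)|\asymp d_v^{j-1}$.*

*(b) If $B\in\mathcal A_j(v)$ contains a walk from $v$ to $u$ on which $u$ is highest, then $B\in\mathcal A_j(u)$.*

PROOF. (a) A superset in $\mathcal A_j(v)$ can be built from the given set in $j-i$ steps, each with at most $k\max\{d_v,k\}$ choices. This proves the upper bound.

If $d_v\ge2k$, adding neighbors of $v$ gives at least $\binom{d_v-k}{j-i}\gtrsim d_v^{j-i}$ supersets. If $d_v<2k$, we need only one. It exists because every nonempty set of at most $k$ nodes $v$-points to some node outside it. Indeed, either a member $v$-points to at least $k$ nodes, or all members $v$-point to all their neighbors and we use that $G$ is connected and $n>k$.

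(b) Start from $u$ and follow the walk back to $v$. Then follow the construction of $B$ from $v$. This is allowed because $d_v\le d_u$, so $v$-pointing implies $u$-pointing. □

Let $Af(v)$ be the average of $f$ over $\mathcal A_k(v)$, and let $\Omega_v=\sum_{Z\ni v}\mathrm{osc}(Z)^p$. By (2), $\sum_v\Omega_v\asymp\mathcal E_p(f)$.

**LEMMA 8.** *For every node $v$,*

$$d_v\sum_{X\in\mathcal A_k(v)}|f(X)-Af(v)|^p\lesssim\Omega_v.$$

PROOF. Let $X,X'$ be independent and uniform in $\mathcal A_k(v)$. By Jensen's inequality and Lemma 7(a), it suffices to show that

$$\mathbb E|f(X)-f(X')|^p\lesssim d_v^{-k}\Omega_v.$$

If $d_v<4k$, this follows from Lemma 1.

Otherwise, draw distinct neighbors $y_1,\dots,y_{k-1}$ of $v$ uniformly from those outside $X\cup X'$. Each draw has at least $d_v/4$ options. Let $x_1=v,x_2,\dots,x_k$ be a fixed order in which $X$ can be built, and put

$$X_i=\{x_1,\dots,x_{k-i}\}\cup\{y_1,\dots,y_i\},\qquad 0\le i\le k-1.$$

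These are $k$-graphlets, leading from $X$ to $S=\{v,y_1,\dots,y_{k-1}\}$. Each $Z_i=X_{i-1}\cup X_i$ is a $(k+1)$-graphlet containing $v$.

Fix $Z$ and $i$. There are $\lesssim1$ ways to divide $Z$ into a set $B\in\mathcal A_{k-i+1}(v)$ and a sequence of $i$ further nodes. By Lemma 7(a), $X$ contains $B$ with probability $\lesssim d_v^{i-k}$. Given $X$ and $X'$, the sequence equals $(y_1,\dots,y_i)$ with probability at most $(4/d_v)^i$. Hence $\Pr[Z_i=Z]\lesssim d_v^{-k}$, and

$$\mathbb E|f(X)-f(S)|^p\lesssim\sum_{i=1}^{k-1}\mathbb E[\mathrm{osc}(Z_i)^p]\lesssim d_v^{-k}\Omega_v.$$

By symmetry the same holds for $X'$, and the triangle inequality completes the proof. □

We now prove the two directions of Theorem 4.

*The minimum is $\lesssim\mathcal E_p(f)$.* Take $\phi=Af$. Every $X$ lies in $\mathcal A_k(h(X))$, so summing Lemma 8 over $v$ gives

$$\sum_XD(X)\,|f(X)-Af(h(X))|^p\lesssim\mathcal E_p(f).\tag{4}$$

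To bound $Q_p(Af)$, define $e(Z,v)$ for $Z\in\mathcal A_{k+1}(v)$ as the maximum of $|f(X)-Af(v)|$ over the $k$-graphlets $X\subset Z$. Each such $Z$ contains some $X_Z\in\mathcal A_k(v)$, and

$$e(Z,v)\le\mathrm{osc}(Z)+|f(X_Z)-Af(v)|.$$

By Lemma 7(a), a given graphlet serves as $X_Z$ for $\lesssim d_v$ sets $Z$. Lemma 8 therefore yields

$$\sum_{Z\in\mathcal A_{k+1}(v)}e(Z,v)^p\lesssim\Omega_v.$$

Consider a climb of length $\ell$ from $v$ to $u$. It has at most $\ell+1$ distinct nodes, so it lies in $\gtrsim d_v^{k-\ell}$ sets of $\mathcal A_{k+1}(v)$. By Lemma 7(b), all these sets belong to $\mathcal A_{k+1}(u)$. Since a set of $k+1$ nodes contains $\lesssim1$ climbs,

$$c(u,v)\lesssim|\mathcal A_{k+1}(u)\cap\mathcal A_{k+1}(v)|.$$

For every $Z$ in this intersection, $|Af(u)-Af(v)|\le e(Z,u)+e(Z,v)$. A pair $(Z,v)$ occurs with at most $k$ partners $u$, because $u\in Z$. We conclude that

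$$Q_p(Af)\lesssim\sum_v\sum_{Z\in\mathcal A_{k+1}(v)}e(Z,v)^p\lesssim\mathcal E_p(f).\tag{5}$$

*The minimum is $\gtrsim\mathcal E_p(f)$.* Take any $\phi$ and write $f=\phi\circ h+r$. We have $\mathcal E_p(r)\lesssim\|r\|_D^p$ because $\deg_{\mathcal G}\lesssim D$. It remains to prove

$$\mathcal E_p(\phi\circ h)\lesssim Q_p(\phi).\tag{6}$$

Let $\{X,Y\}$ be an edge of $\mathcal G$ with $u=h(Y)$ higher than $v=h(X)$. Then $Y\setminus X=\{u\}$, and a shortest path from $v$ to $u$ within $X\cup\{u\}$ is a climb. If its length is $\ell$, its first $\ell$ nodes form a set of $\mathcal A_\ell(v)$ contained in $X\in\mathcal A_k(v)$.

Given the climb, there are thus $\lesssim d_v^{k-\ell}$ choices for $X$, and then at most $k$ for $Y$. So $\lesssim c(u,v)$ edges of $\mathcal G$ have hubs $u$ and $v$, which proves (6). □

### 3.3 Proof of Theorem 3

Write $J\phi=\phi\circ h$. The maps $A$ and $J$ are linear and preserve constants. By (5) and (6), neither increases energy by more than a constant factor. We show that they are also bounded and nearly inverse to each other.

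**LEMMA 9.** *(a) We have $\|f-JAf\|_D^p\lesssim\mathcal E_p(f)$ and $\|\phi-AJ\phi\|_\mu^p\lesssim Q_p(\phi)$.*

*(b) For every convex function $\Psi\ge0$,*

$$\sum_XD(X)\Psi(J\phi(X))\lesssim\sum_v\mu(v)\Psi(\phi(v)),\qquad\sum_v\mu(v)\Psi(Af(v))\lesssim\sum_XD(X)\Psi(f(X)).$$

*These two bounds also hold with the masses $(\Delta,\mu')$ in place of $(D,\mu)$.*

PROOF. (a) The first bound is (4). For the second, Jensen's inequality and Lemma 7(a) give

$$\|\phi-AJ\phi\|_\mu^p\lesssim\sum_v\sum_{X\in\mathcal A_k(v)}d_v\,|\phi(v)-\phi(h(X))|^p.$$

For each pair $(v,X)$, fix a simple path in $X$ from $v$ to $h(X)$ and split it into climbs. Up to a constant, the term of $(v,X)$ is at most the sum of $d_v|\phi(x)-\phi(y)|^p$ over these climbs $x\to y$.

Suppose a given climb $x\to y$ of length $\ell$ is used by $(v,X)$. Then $d_v\le d_x$, and $X\in\mathcal A_k(x)$ by Lemma 7(b). Since $X$ contains the $\ell+1$ nodes of the climb, there are $\lesssim d_x^{k-\ell-1}$ choices for $X$, and at most $k$ for $v$. The total coefficient of the climb is therefore $\lesssim d_x^{k-\ell}$, which is its weight.

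(b) There are $\lesssim d_v^{k-1}$ graphlets with hub $v$. If there is at least one, then $d_v\ge\delta_k$ and $\mu'(v)=\Delta d_v^{k-1}$. This gives the first bound for both pairs of masses.

For the second, apply Jensen's inequality. Each $X$ lies in at most $k$ families $\mathcal A_k(v)$. For each of them, $\mu(v)/|\mathcal A_k(v)|\lesssim d_v\le D(X)$ and $\mu'(v)/|\mathcal A_k(v)|\lesssim\Delta$. □

By Lemma 9 and the triangle inequality, for every real $a$,

$$\|f-a\|_D^p\lesssim\mathcal E_p(f)+\|Af-a\|_\mu^p,\qquad\|\phi-a\|_\mu^p\lesssim Q_p(\phi)+\|J\phi-a\|_D^p.\tag{7}$$

*Part (a).* Both walks are lazy, so all $\lambda_i$ and $\nu_i$ are at most 1. To prove $\nu_i\lesssim\lambda_i$, we may thus assume that $\lambda_i$ is below a small constant depending on $k$.

On the span $U$ of the first $i$ eigenfunctions, $\mathcal E_2(f)\lesssim\lambda_i\|f\|_D^2$. Hence (7) with $a=0$ gives $\|f\|_D^2\lesssim\|Af\|_\mu^2$ on $U$. So $A$ is injective on $U$, and by (5) it satisfies $Q_2(Af)\lesssim\lambda_i\|Af\|_\mu^2$ there. The Courant–Fischer theorem gives $\nu_i\lesssim\lambda_i$. The reverse bound follows in the same way from $J$, (6) and the second half of (7).

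*Part (c).* From (5), (6) and (7) we get $R_1(\mathcal E,D)\lesssim1+R_1(Q,\mu)$ and $R_1(Q,\mu)\lesssim1+R_1(\mathcal E,D)$. Both quantities are $\gtrsim1$, by (1) applied to a single state of least mass.

*Part (b).* The masses $(\Delta,\mu')$ are at most $\Delta/\delta_k$ times the masses $(D,\mu)$. So (7) holds for them once its energy terms are multiplied by $\Delta/\delta_k$. It follows that each of $R_2(\mathcal E,\Delta)$ and $R_2(Q,\mu')$ is, up to a constant, at most $\Delta/\delta_k$ plus the other.

Both are also $\gtrsim\Delta/\delta_k$. To see this, apply (1) to a graphlet with $D(X)=\delta_k$ and to the lowest node of $G$, respectively.

*Part (d).* Let $\|\cdot\|_\Psi$ be the Orlicz norm of $\Psi(x)=x^2\log(1+x^2)$ under the stationary distribution. By [3, Proposition 4.1], the inverse log-Sobolev constant $1/\alpha$ of a chain is within absolute constants of the largest ratio between $\min_a\|f-a\|_\Psi^2$ and the Dirichlet form of $f$.

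Lemma 9(b) for a constant function shows that the two total masses are comparable. The same lemma then shows that $A$ and $J$ are bounded in $\|\cdot\|_\Psi$.

For both walks, the least stationary probability $\pi_*$ satisfies $\log(1/\pi_*)\asymp\log n$. Since $r^2\le\mathbb E[r^2]/\pi_*$ pointwise, every function $r$ has $\|r\|_\Psi^2\lesssim\mathbb E[r^2]\log n$.

Apply this to the two remainders in Lemma 9(a) and argue as for (c). We find that each walk's $1/\alpha$ is, up to a constant, at most $\log n$ plus the other's. Indicator functions give $1/\alpha\ge\log(1/\pi_*)$, so the two constants are comparable. Finally, the continuous-time $\ell_2$ mixing time of a reversible chain lies between $1/(2\alpha)$ and $(4+\log\log(1/\pi_*))/(4\alpha)$ [12]. □

## 4. COMPUTING THE RELAXATION TIME

The skeleton can have order $n^2$ edges even when $G$ is sparse. In this section we avoid writing it down.

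**THEOREM 10.** *There is a randomized algorithm that uses $m\cdot\mathrm{poly}(k,\log n)$ arithmetic operations and, with high probability, returns $\tau$ and $\tau'$ up to factors depending only on $k$.*

PROOF. We round the degrees, unfold the climbs into a sparse layered graph, and apply a Laplacian solver.

*Rounding.* Let $s\le\Delta$ be a power of two and let $1\le\ell\le k$. Let $\mathcal W_{s,\ell}$ be the set of walks $x_0,\dots,x_\ell$ in which $x_0$ and $x_\ell$ have degree at least $s$, and $x_0,\dots,x_{\ell-1}$ have degree less than $2s$. Put

$$Q'(\phi)=\sum_{s,\ell}s^{k-\ell}\sum_{\mathcal W_{s,\ell}}(\phi(x_0)-\phi(x_\ell))^2.$$

Every climb belongs to some $\mathcal W_{s,\ell}$, so $Q_2\lesssim Q'$.

Conversely, take a walk in $\mathcal W_{s,\ell}$ and let $z$ be its highest node. Follow the walk from each end until it first meets $z$, and split both parts into climbs. Each of these climbs starts at a node of degree at least $s$. That degree is also less than $2s$, because $z$ is the only node of the walk whose degree can reach $2s$. Hence the climb determines $s$.

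A given climb of length $j$ occurs, in a given position and direction, in at most $(2s)^{\ell-j}$ walks of $\mathcal W_{s,\ell}$. After the Cauchy–Schwarz inequality, its total coefficient is thus $\lesssim s^{k-j}$, and $s^{k-j}$ is at most its weight. So $Q'\asymp Q_2$.

*Unfolding.* For each pair $(s,\ell)$, create new copies of $V$ numbered $1,\dots,\ell-1$. Let copies $0$ and $\ell$ both be $V$ itself. For $0\le i<\ell$ and each ordered pair $(x,y)$ of neighbors, join copy $i$ of $x$ to copy $i+1$ of $y$. The weight of this edge is $s^{k-\ell}$ times the number of walks in $\mathcal W_{s,\ell}$ with $(x_i,x_{i+1})=(x,y)$.

One forward and one backward pass compute these numbers in $O(\ell m)$ operations. Discard edges of weight zero and isolated copies. The result is a connected graph with $O(k^2m\log n)$ edges and integer weights of size $n^{O(k)}$. Let $F$ be its quadratic energy. We claim that

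$$Q'(\phi)/k\ \le\ \min_{\psi:\ \psi|_V=\phi}F(\psi)\ \le\ Q'(\phi).\tag{8}$$

The first inequality is Cauchy–Schwarz along each walk.

For the second, note that a uniform walk from $\mathcal W_{s,\ell}$ is a time-inhomogeneous Markov chain, since each degree constraint involves a single position. For $0<i<\ell$, give copy $i$ of $y$ the value $\mathbb E[\phi(x_\ell)\mid x_i=y]$. From time 1 onward, the values seen along the walk form a martingale with respect to $x_0,\dots,x_i$. All $\ell$ increments are therefore orthogonal, and their expected squares sum to $\mathbb E(\phi(x_\ell)-\phi(x_0))^2$. This proves (8).

*Solving.* Fix $\psi=0$ at one node, and let $L_0$ be the corresponding minor of the Laplacian of $F$. Let $N$ map $\psi$ to the vector $(\sqrt{\mu(v)}\,(\psi(v)-\bar\psi))_{v\in V}$, where $\bar\psi$ is the $\mu$-weighted mean over $V$. By (8) and Theorem 3,

$$\tau\asymp\max_\psi\frac{|N\psi|^2}{F(\psi)}=\lambda_{\max}(NL_0^{-1}N^\top).$$

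We use the following result [18, 19]. For a Laplacian minor $L_0$ with $m'$ nonzero entries and condition number $K$, one can construct, with high probability, a symmetric operator whose quadratic form is within a factor 2 of that of $L_0^{-1}$. Constructing and applying it take time $m'\,\mathrm{polylog}(m'K)$.

Here $K=n^{O(k)}$. Substitute this operator for $L_0^{-1}$. Then $O(\log n)$ steps of the power method from a random vector approximate the largest eigenvalue within a constant factor.

For $\tau'$, use $\mu'$ in place of $\mu$. The number $\delta_k$ is found by inserting the nodes in order of degree until some component has at least $k$ nodes. □

## 5. SCALE-FREE GRAPHS

We now evaluate the skeleton in the power-law model of Chung and Lu [9]. Fix an exponent $\beta>2$ and set

$$\gamma=\frac1{\beta-1},\qquad w_i=(n/i)^\gamma,\qquad\kappa=\log^2n.$$

Distinct nodes $i,j\in\{1,\dots,n\}$ are joined independently with probability $p_{ij}=\min\{1,\kappa w_iw_j/n\}$. In this section constants may depend on $k$ and $\beta$.

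Node $i$ has expected degree $\Theta(\kappa w_i)$. By Chernoff bounds, with probability $1-o(1)$ we have $d_i=\Theta(\kappa w_i)$ for all $i$. In particular, $d_1$, $d_2$ and $\Delta$ all have order $\kappa n^\gamma$.

**THEOREM 11.** *Fix $k\ge3$. With probability $1-o(1)$, the graph is connected and:*

*(a) if $2<\beta<3$, then $\tau$ and $\tau'$ are $\Theta(\Delta)$;*

*(b) if $\beta>3$, then $\tau$ and $\tau'$ lie between $\Delta^{k-1}/\mathrm{polylog}(n)$ and $O(\Delta^{k-1})$.*

As $\beta$ crosses 3, the exponent of $n$ in the mixing time thus jumps from $1/2$ to $(k-1)/2$. Below the threshold, a node can reach the largest hub through nodes of increasing degree. Above it, every route between the two largest hubs in the skeleton passes through nodes of small degree.

Connectivity holds because $p_{ij}\ge\kappa/n$. Since $\tau\lesssim\tau'$, it suffices to bound $\tau$ from below and $\tau'$ from above.

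### 5.1 The fast phase

Here $\gamma>1/2$, so $\gamma(k-1)>1$. By (3), the skeleton cut around node 1 has weight at most $k\sum_id_i^{k-1}=O(\Delta^{k-1})$. Nodes 1 and 2 have mass $\Theta(\Delta^k)$, so (1) gives $\tau=\Omega(\Delta)$.

For the upper bound, fix an integer $b$ with $96\,b^{1-\gamma(k-1)}\le1/2$, and let $i_0=n^{3-\beta}$. Every node $1<i\le i_0$ has $w_1w_i\ge n$ and is therefore adjacent to node 1. For $i>i_0$, call $j$ a *candidate* for $i$ if $bj\le i<2bj$. Let $U(i)$ be the set of candidates adjacent to $i$.

For such pairs, $\kappa w_iw_j/n=O(\kappa n^{1-2\gamma})=o(1)$. Setting $q_j=\kappa b^{-\gamma}w_j^2/n$, we thus have $q_j/2\le p_{ij}\le q_j$.

If $j$ is a candidate for $i$ and $n$ is large, then $i$ has at least $j/3$ candidates, each adjacent to it with probability at least $q_j/4$. So $\mathbb E|U(i)|\ge jq_j/12$. In the other direction, the expected number of $i$ with $j\in U(i)$ is at most $bjq_j$.

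Since $jq_j\ge\kappa/b$, Chernoff bounds show that, with probability $1-o(1)$, all these counts obey the stated bounds up to a factor 2. Then every $U(i)$ is nonempty, and

$$\sum_{i:\ j\in U(i)}\frac1{|U(i)|}\le48b\qquad\text{for all }j.\tag{9}$$

Take any $\phi$, shifted so that $\phi(1)=0$, and let $S=\sum_iw_i^{k-1}\phi(i)^2$. For $i>i_0$,

$$\phi(i)^2\le\frac2{|U(i)|}\sum_{j\in U(i)}\Big((\phi(i)-\phi(j))^2+\phi(j)^2\Big).$$

Multiply by $w_i^{k-1}$ and sum over $i>i_0$. By (9) and $w_i\le b^{-\gamma}w_j$, the terms $\phi(j)^2$ contribute at most $96\,b^{1-\gamma(k-1)}S\le S/2$. For $1<i\le i_0$, use the edge to node 1. Altogether,

$$S\le4\sum_{\{i,j\}\in E,\ j<i}w_i^{k-1}(\phi(i)-\phi(j))^2.$$

Multiplying by $\kappa^{k-1}$ and using (3) gives $\sum_id_i^{k-1}\phi(i)^2=O(Q_2(\phi))$. Since $\mu'(i)\le\Delta d_i^{k-1}$, Theorem 3(b) yields $\tau'=O(\Delta)$. □

### 5.2 The slow phase

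Here $\gamma<1/2$, so $p_{ij}=\kappa w_iw_j/n$ for all pairs when $n$ is large. The complete graph with these product weights has normalized spectral gap at least 1.

When edges are independent and all expected degrees are $\omega(\log n)$, the normalized Laplacian eigenvalues are, with probability $1-o(1)$, within $o(1)$ of those of the graph of edge probabilities [10]. So $\tau(G)=O(1)$, and Corollary 6 gives the upper bound.

For the lower bound, call node $i$ *heavy* if $w_i\ge t:=\kappa^{(k+1)/(\beta-3)}$, and *light* otherwise. Direct summation gives

$$M_2:=\frac1n\sum_iw_i^2=O(1),\qquad\eta:=\frac1n\sum_{i\text{ heavy}}w_i^2=O(t^{3-\beta})=O(\kappa^{-k-1}).$$

Let $W$ be the smallest set that contains node 1 and every heavy node within distance $k$ of one of its members. We first show that $W$ has little weight besides node 1.

Let $x\in W\setminus\{1\}$. There are distinct heavy nodes $1=z_0,\dots,z_r=x$ such that consecutive ones are joined by paths of length at most $k$ with light interiors. In the union of these paths, take a minimal tree $T$ containing all the $z_i$. It has $j\le kr$ edges. Nodes $1$ and $x$ are leaves of $T$, the other heavy nodes have degree at most 2, and the light nodes have degree at least 2.

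The exponents $\deg_T(v)-2$, for $v\in T\setminus\{1,x\}$, sum to zero. They are positive only at light nodes and negative only at heavy ones. Hence $\prod_{v\ne1,x}w_v^{\deg_T(v)-2}\le1$, and

$$w_x\Pr[T\subseteq G]=w_x\Big(\frac\kappa n\Big)^j\prod_{v\in T}w_v^{\deg_T(v)}\le w_1\Big(\frac\kappa n\Big)^j\prod_{v\in T\setminus\{1\}}w_v^2.$$

There are at most $4^j$ rooted shapes for $T$, at most $2^j$ ways to mark its heavy positions, and at most $r$ positions for $x$. Summing over the node labels gives

$$\mathbb E\sum_{x\in W\setminus\{1\}}w_x\le w_1\sum_{r\ge1}r\,\eta^r\sum_{j\le kr}(8\kappa M_2)^j=O(w_1/\kappa).$$

By Markov's inequality, with probability $1-o(1)$ the nodes of $W\setminus\{1\}$ have total weight less than $w_2$. In that case $2\notin W$ and $\sum_{u\in W}d_u=O(\Delta)$.

Now consider a climb with exactly one endpoint $u$ in $W$. Its other endpoint is light, by the definition of $W$. So its starting node and all its interior nodes have degree $O(\kappa t)$. For a given $u$ and length $\ell$, there are $O(d_u(\kappa t)^{\ell-1})$ such climbs, each of weight $O((\kappa t)^{k-\ell})$.

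The skeleton cut of $W$ therefore has weight $O(\Delta(\kappa t)^{k-1})$. It separates two nodes of mass $\Theta(\Delta^k)$, so (1) gives $\tau=\Omega((\Delta/(\kappa t))^{k-1})$. □

## 6. RELATED WORK

Graphlet walks were introduced by Bhuiyan et al. [2] and developed by Wang et al. [20]. The first mixing bounds are those of [6]. Agostini, Bressan and Haddadan [1] compared the cuts of $\mathcal G$ with those of $G$ and obtained a bound that grows as $(\Delta/\delta)^{2(k-1)}$. Matsuno and Gionis [17] gave further bounds and a recursive sampler. Bressan [4] lowered the exponent to $k-1$ and showed that it is optimal in the worst case. None of these results gives matching upper and lower bounds for each input graph.

Bressan [4] also gave a sampler that needs no walk but preprocesses the whole graph, and it has since been adapted to streams [5]. That sampler groups graphlets by a node of dominating degree. Our assignment of graphlets to hubs follows the same idea, with a different order on the nodes.

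Our proofs use comparison of Dirichlet forms along paths [11]. Decomposition theorems such as [14] also relate a chain to a coarser one, but they need each block of a partition to mix well by itself, which graphlets with a common hub need not do. Comparing whole spectra through an averaging map and an extension map is a known technique in the discretization of manifolds [16].

Reducing a many-particle walk to a one-particle walk recalls Aldous' spectral gap conjecture, proved in [7]. In our setting the connectivity constraint makes the reduced walk quite different from the walk on $G$. Graphs defined by short random walks were sparsified, by a different method, in [8]. Routing through nodes of increasing degree is a standard device for power-law graphs [9].

## 7. CONCLUSIONS

The mixing rate of the graphlet walk is governed by how well the high-degree nodes of the input are connected by routes of length at most $k$. The skeleton measures this exactly, up to factors depending on $k$, and the resulting relaxation time can be computed in nearly linear time.

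Some questions remain. We have not optimized the dependence on $k$, and we determine the total-variation mixing time only up to a logarithm. Theorem 11 does not cover $\beta=3$ or constant average degree. Finally, for the lazy Metropolis variant of the walk [2], direct comparison of transition probabilities only places the relaxation time between $\tau'/(k^2\Delta)$ and $\tau'$. That is enough to show a jump at $\beta=3$ for $k\ge4$, but a characterization on every graph remains open for this variant.
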